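# On the Randomized Communication Complexity of Lipschitzian Optimization for the Coordinated Model of Computation

Claude

*Autonomous unpublished manuscript*

A processing element has to approximate, within $\varepsilon$, the maximum of the sum of $m$ functions on $[0,1]^p$, each with Lipschitz constant $k$. The functions reside at separate memory elements, and one question yields one exact function value. For deterministic protocols, Mesbahi and Papavassilopoulos found the cost to be $m$ times that of maximizing a single function with constant $mk$. We determine the cost for randomized protocols that succeed with probability $2/3$. For all $m$, $k$ and $\varepsilon$, and up to constants depending only on $p$, it is $m+\rho_p(m)(mk/\varepsilon)^p$, where $\rho_1(m)=\sqrt m$, $\rho_2(m)=\log(m+1)$, and $\rho_p(m)=1$ for $p\ge3$. When $mk/\varepsilon$ is exponentially large in $m$, neither randomization nor adaption alone improves the order of the deterministic cost.

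*Key Words:* Lipschitzian optimization; communication complexity; coordinated model of computation; randomized protocols.

## 1. INTRODUCTION

A thousand residents have each rated every possible site for a new school, and nobody rates two nearby sites very differently. A planner, who may ask one resident about one site at a time, wishes to learn the largest total rating. The planner could lay a fine grid over the map and ask everybody about every grid point. To decide between two neighboring sites, however, it is enough to pick a few residents at random and ask each of them about both sites, since all the individual differences are small. Distant sites call for a larger poll, but once the local contests have been settled, few sites remain. One is led to ask how much of the factor of one thousand has to be paid.

In this paper we answer this question for the coordinated model of computation, in which $m$ memory elements hold $k$-Lipschitz functions $f_1,\dots,f_m$ on $[0,1]^p$ and a processing element approximates $\max_x\sum_j f_j(x)$ from their values. The model describes a controller that polls sensors, or a server that tunes a few parameters against data held by many clients. The main theorem of Mesbahi and Papavassilopoulos (2000) states that, for the deterministic protocols they admit, the number of questions needed for accuracy $\varepsilon$ satisfies

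$$\Delta_m(\varepsilon,k)=m\,\Delta_1(\varepsilon,mk).\tag{1.1}$$

We show that if the protocol may use random choices and fail with probability $1/3$, then the factor $m$ in (1.1) becomes $\sqrt m$ on the line, $\log m$ in the plane, and a constant in every higher dimension, apart from an additive cost of order $m$. The upper and lower bounds match up to constants depending on $p$.

Most of the work concerns the plane, where all scales contribute equally. For the upper bound, one sample has to serve all scales, and the errors of successive selections must not accumulate. For the lower bound, one has to limit what an exact real answer reveals about a function that is random at many scales.

The paper is arranged as follows. After a review of earlier work, Section 2 states the main result and divides it into two propositions. Section 3 proves them and then compares the result with deterministic and nonadaptive protocols.

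### 1.1. Related Works

The closest work is that of Mesbahi and Papavassilopoulos (2000), who extend Sukharev's theorem on the optimality of nonadaptive search (Sukharev, 1992) from one memory element to several. For a single Lipschitz function, randomization does not change the order of the complexity (Novak, 1988). Krieg (2026) bounds the gain from randomization in optimization over general convex and symmetric classes, and constructs classes where it is large. In his setting, the oracle returns values of the objective itself. Li *et al.* (2022) study the global optimization of an average over clients, with noisy evaluations and cumulative regret as the criterion.

A second line of work approximates a parameter-dependent mean as a function of the parameter. The multilevel method of Heinrich and Sindambiwe (1999), developed further by Heinrich (2023), uses small samples for differences at fine scales. The special role of dimension two for smoothness one is visible there. Approximating the sum uniformly in this way gives our upper bound up to factors logarithmic in $mk/\varepsilon$. For fixed $m$ and small $\varepsilon$ these factors consume the entire gain over (1.1), and Proposition 10 shows that this happens for every nonadaptive method. Lower bounds for uniform approximation do not give lower bounds for the maximum.

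Our proofs borrow several ideas. Tournaments with noisy comparisons appear in Feige *et al.* (1994), and retaining a top fraction of the candidates is the principle of median elimination (Even-Dar *et al.*, 2006). Di Castro *et al.* (2011) consider finding a good vertex of a graph from noisy edge differences. Combining such differences by flows is standard in estimation from relative measurements (Barooah and Hespanha, 2007). Building a planar Lipschitz function scale by scale, and stopping where its gradient becomes large, goes back to the matching lower bound of Ajtai *et al.* (1984). Our bound on the information in a transcript is in the spirit of Acharya *et al.* (2020) and Barnes *et al.* (2020). The main additions here are the recursion in Lemma 5 and the stopping rule of bounded entropy in Lemmas 8 and 9.

## 2. PRELIMINARIES AND THE MAIN RESULT

Let $F_k$ be the class of real functions on $[0,1]^p$ that are $k$-Lipschitz in the supremum norm. The memory element $\mathrm{ME}_j$ holds $f_j\in F_k$, for $j=1,\dots,m$. In one *question*, the processing element (PE) chooses a pair $(j,x)$ and receives $f_j(x)$ exactly. Its goal is to approximate

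$$z:=\max_{x\in[0,1]^p}\sum_{j=1}^m f_j(x).$$

In a *randomized protocol*, each question and the output are measurable functions of the earlier answers and of a random seed. The protocol is *nonadaptive* if its questions depend on the seed alone.

Let $\Delta_m^{\rm ran}(\varepsilon,k)$ be the least $n$ for which some randomized protocol always asks at most $n$ questions and, for every input, returns a number within $\varepsilon$ of $z$ with probability at least $2/3$. Let $\Delta_m(\varepsilon,k)$ be the corresponding number for deterministic protocols. We write $A\asymp B$ if $A/B$ lies between positive constants depending only on $p$.

**THEOREM 1.** *For all integers $p,m\ge1$ and all $k,\varepsilon>0$,*

$$\Delta_m^{\rm ran}(\varepsilon,k)\asymp m+\rho_p(m)\left(\frac{mk}{\varepsilon}\right)^p,\qquad 
\rho_p(m):=\begin{cases}\sqrt m,&p=1,\\ \log(m+1),&p=2,\\ 1,&p\ge3.\end{cases}\tag{2.1}$$

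*The protocol giving the upper bound also finds, with probability at least $2/3$, a point where the sum is at least $z-\varepsilon$.*

### 2.1. More Preliminaries

After division by $k$, we may assume that $f_j\in F_1$. Put

$$f:=\frac1m\sum_{j=1}^m f_j,\qquad \delta:=\frac{\varepsilon}{mk}.$$

The task is then to approximate $\max f$ within $\delta$. If $J$ is uniform on $\{1,\dots,m\}$, two questions yield

$$f_J(x)-f_J(x'),\tag{2.2}$$

which has mean $f(x)-f(x')$ and absolute value at most $\|x-x'\|_\infty$.

The volume of a cube $Q$ is denoted by $|Q|$. Its subcubes of *generation* $s$ are obtained by halving all sides $s$ times. The letters $c,C$ denote positive constants that depend at most on $p$ and may change from line to line. Logarithms and entropies are natural.

We use three standard inequalities (see Boucheron *et al.*, 2013). Here $\mathrm{KL}$ denotes relative entropy.

- *Hoeffding's inequality.* For independent $Y_i$ with $|Y_i|\le a_i$, the sum $\sum Y_i$ deviates from its mean by more than $t$ with probability at most $2\exp(-t^2/(2\sum a_i^2))$.
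- *Pinsker's inequality.* The total variation distance between $\mathbb P$ and $\mathbb Q$ is at most $\sqrt{\mathrm{KL}(\mathbb P\|\mathbb Q)/2}$.
- *The entropy inequality.* For $\mathbb P$-integrable $U$, $\mathbb E_{\mathbb P}U\le \mathrm{KL}(\mathbb P\|\mathbb Q)+\log\mathbb E_{\mathbb Q}e^U$.

Theorem 1 is the combination of the following two statements.

**PROPOSITION 2.** *With at most $C(m+\rho_p(m)\delta^{-p})$ questions, the PE can find a point $x$ and the exact value $f(x)$ such that $f(x)\ge\max f-\delta$ with probability at least $3/4$.*

**PROPOSITION 3.** $\Delta_m^{\rm ran}(\varepsilon,k)\ge c\,(m+\rho_p(m)\delta^{-p})$.

## 3. THE PROOF OF THE MAIN RESULT

### 3.1. The Upper Bound

**LEMMA 4.** *Let $K$ points lie in a cube of side $h\ge g>0$, and let $\lambda\ge1$. With $CK(\lambda+\log K)h^2/g^2$ questions, the PE can select one of them whose $f$-value is within $g$ of the best, with probability at least $1-2^{-\lambda}$.*

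*Proof.* Estimate the difference between each value and the first by averaging samples (2.2), and select the largest estimate. By Hoeffding's inequality, $C(\lambda+\log K)h^2/g^2$ samples per point make all errors at most $g/2$ with the stated probability. ∎

A tournament built from Lemma 4 will suffice for $p\ne2$. In the plane, such a tournament over $w$ generations pays a factor $w^3$. The next lemma reduces this to $w$. A *label* of a square is a designated point in it.

**LEMMA 5.** *Let $p=2$, let $w$ be a power of two, and let $\lambda\ge1$ be an integer. Suppose that the subsquares of generation $w$ of a square $Q$ have side at least $\eta$, and that each has a label. There is a procedure $\mathrm{Search}(Q,w,\eta,\lambda)$ that always returns one of these labels, asks at most*

$$C_0\,|Q|\,w\lambda^2/\eta^2$$

*questions, and with probability at least $1-2^{-\lambda}$ returns a label whose $f$-value is within $\eta$ of the best. The constant $C_0$ is absolute.*

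*Proof.* We use induction on $w$. The constants $C$ below do not depend on $C_0$. For $i\ge0$, put

$$s_i=\frac{w}{2^i},\qquad g_i=\frac{\eta}{10(i+1)^2},\qquad \alpha_i=\frac{10^{-5}}{(i+1)^8},\qquad \lambda_i=\lambda+2i+4 .$$

Note that $\lambda_i\le5(i+1)\lambda$. Let $I$ be the least index with $s_I\le\sqrt w$, so that $s_I>\sqrt w/2$ and $2^I<2\sqrt w$. There is an absolute $w_0\ge 1$ such that, for $w>w_0$, we have $\alpha_i4^{s_{i+1}}\ge1$ for all $i<I$. For $w\le w_0$, the assertion follows from Lemma 4 if $C_0$ is large enough. For $w>w_0$, the proof has four steps:

1. One shared sample estimates the differences between averages over nested squares.
2. A recursion on the number of generations uses these estimates to select a label.
3. The selected label has error at most $\eta$ with the required probability.
4. The total cost satisfies the stated bound.

*Step 1.* Consider the grid formed by the centers of the squares of generation $w$, and let $a\ge\eta$ be its mesh. For a subsquare $u$ of generation at most $w$, let $f[u]$ be the average of $f$ over the grid points in $u$. Put $\nu=C_1w\lambda/\eta^2$, where $C_1\ge1$ is an absolute constant chosen below. Estimate the increment of $f$ along each grid edge by averaging $\lceil\nu a^2\rceil$ independent samples (2.2). This takes at most $8\nu|Q|$ questions.

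In a square with $N$ grid points per side, the uniform distribution can be transported to the uniform distribution on a given child by moving mass first along rows and then along columns. At most $2/N$ units of mass cross any edge. If $u$ lies $s$ generations below $v$, adding these flows along the chain from $v$ to $u$ gives

$$f[u]-f[v]=\sum_e\vartheta_e\,\big(f(e^+)-f(e^-)\big),$$

where $e^-,e^+$ are the endpoints of the edge $e$. Assign each edge in $v$ to the smallest of the $s$ parent squares of the chain that contains it. If that square has $N$ points per side, then $|\vartheta_e|\le4/N$, and at most $2N^2$ edges are assigned to it. Hence $\sum_e\vartheta_e^2\le32s$. Substituting the estimated increments gives an estimate $D(u,v)$ with

$$\Pr\{|D(u,v)-(f[u]-f[v])|>t\}\le2\exp\!\big(-\nu t^2/(64s)\big).\tag{3.1}$$

For $y\in u$, the *score of $y$ relative to $v$* is $D(u,v)$ plus an estimate of $f(y)-f[u]$. The latter is an average of fresh samples $f_J(y)-f_J(X)$, where $X$ is a uniform grid point of $u$. Thus the score estimates $f(y)-f[v]$. We need two levels of precision:

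$$\Pr\{|\text{error}|>g_i\}\le\alpha_i2^{-\lambda_i}\quad\text{for } s=s_{i+1},\ i<I,\tag{3.2}$$

$$\Pr\{|\text{error}|>\eta/4\}\le4^{-s_I}2^{-\lambda_I}\quad\text{for } s=s_I.\tag{3.3}$$

Allow each of the two parts of the score half of the error and half of the probability. For the shared part, observe that

$$\frac{\nu g_i^2}{s_{i+1}}=\frac{C_1\lambda\,2^i}{50(i+1)^4},\qquad \frac{\nu\eta^2}{s_I}\ge C_1\lambda\sqrt w,$$

whereas $\lambda_i+\log(1/\alpha_i)\le C(i+1)\lambda$ and $s_I+\lambda_I\le C\lambda\sqrt w$. So (3.1) suffices once $C_1$ is large enough. For the fresh part, $C\lambda_i|u|/g_i^2$ questions suffice in (3.2), and $C\lambda\sqrt w\,|u|/\eta^2$ suffice in (3.3).

For fixed $u$ and $v$, both bounds remain valid when $y$ depends on earlier answers. Indeed, the shared error does not involve $y$, and the fresh error can be bounded conditionally on the past.

*Step 2.* We define a routine $\mathrm{Split}(v,i)$. It receives labels for the squares $s_i$ generations below $v$ and returns one of them. If $i=I$, it scores all the labels with precision (3.3) and returns the one with the highest score. If $i<I$, let $U$ be the family of squares $s_{i+1}$ generations below $v$, and proceed as follows.

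- (a) For each $u\in U$, run $\mathrm{Split}(u,i+1)$ on the given labels. Call the result $y_u$.
- (b) Score each $y_u$ relative to $v$ with precision (3.2). Let $S$ consist of the $\lceil\alpha_i4^{s_{i+1}}\rceil$ squares with the highest scores.
- (c) For $u\in S$, run $\mathrm{Search}(u,s_{i+1},g_i,\lambda_i)$ on the given labels with fresh randomness, and call the result $y'_u$. For $u\notin S$, put $y'_u=y_u$.
- (d) Run $\mathrm{Split}(v,i+1)$ on the labels $y'_u$. Call the result $x_0$.
- (e) Draw $\lambda_i$ squares independently and uniformly from $S$. Apply Lemma 4, with parameters $g_i$ and $\lambda_i$, to $x_0$ and the points $y_u$ of the drawn squares. Return the selected point.

The procedure $\mathrm{Search}(Q,w,\eta,\lambda)$ takes the shared sample and returns $\mathrm{Split}(Q,0)$. The calls in (c) are supplied by the induction hypothesis and take their own samples.

Outside those calls, $\mathrm{Split}(v,i)$ is executed exactly once for each square $v$ whose generation is one of $0,s_i,\dots,w-s_i$. Only its labels are random. In particular, the squares of the calls with index $i$ have total area $2^i|Q|$.

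*Step 3.* Fix a square $b$ of generation $w$ with a best label. Call $\mathrm{Split}(v,i)$ *relevant* if $v\supseteq b$. There are $2^i$ relevant calls with index $i$. The *target* of such a call is the label that it receives for the square containing $b$.

For a relevant call with $i<I$, let $u^*\in U$ contain $b$. Call a score *accurate* if its error is at most $g_i$. We exclude the following events:

- The score of $y_{u^*}$ is inaccurate.
- At least $\frac12\alpha_i4^{s_{i+1}}$ scores are inaccurate.
- Fewer scores than this are inaccurate, but no square drawn in (e) has an accurate score.
- The square $u^*$ lies in $S$, and its search in (c) fails.
- The selection in (e) fails.

By (3.2) and Markov's inequality, the second event has probability at most $2\cdot2^{-\lambda_i}$. Each of the others has probability at most $2^{-\lambda_i}$. For a relevant call with $i=I$, we exclude the event that some score has error above $\eta/4$, which has probability at most $2^{-\lambda_I}$. The total excluded probability is at most $\sum_i6\cdot2^i2^{-\lambda_i}<2^{-\lambda}$.

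Put $e_I=\eta/2$ and $e_i=e_{i+1}+3g_i$. We claim that, outside these events, every relevant call with index $i$ returns a point of value at least $f(y^*)-e_i$, where $y^*$ is its target. This is clear for $i=I$. For $i<I$, we argue by downward induction and distinguish two cases.

If $u^*\in S$, then $f(y'_{u^*})\ge f(y^*)-g_i$. Since $y'_{u^*}$ is the target of the call in (d),
$$f(x_0)\ge f(y^*)-g_i-e_{i+1}.$$

If $u^*\notin S$, some drawn square $u$ has an accurate score, and this score is at least that of $y_{u^*}$. Since $y^*$ is the target of the call on $u^*$ in (a),
$$f(y_u)\ge f(y_{u^*})-2g_i\ge f(y^*)-e_{i+1}-2g_i.$$

In either case the error $e_{i+1}$ is incurred only once. Step (e) loses at most a further $g_i$, which proves the claim. Finally, $e_0\le\eta/2+(3\eta/10)(\pi^2/6)<\eta$.

*Step 4.* The squares in $S$ occupy at most a fraction $2\alpha_i$ of $v$. By the induction hypothesis, all the searches in (c) together cost at most

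$$\sum_{i<I}2^i|Q|\cdot2\alpha_i\cdot\frac{C_0s_{i+1}\lambda_i^2}{g_i^2}
\le\frac{C_0|Q|w\lambda^2}{\eta^2}\sum_{i\ge0}\frac1{40(i+1)^2}
\le\frac{C_0|Q|w\lambda^2}{2\eta^2}.$$

The shared sample, the scores and the selections cost at most

$$8\nu|Q|+\frac{C|Q|}{\eta^2}\Big(2^I\lambda\sqrt w+\lambda^2\sum_{i<I}2^i(i+1)^6\Big)\le\frac{C|Q|w\lambda^2}{\eta^2},$$

because $2^I<2\sqrt w$. Taking $C_0\ge2C$ completes the induction. ∎

*Proof (Proposition 2).* We may assume that $\delta\le1$, since the bound for $\delta=1$ is at most $Cm$. Let $\eta$ be the largest integer power of two not exceeding $\delta/3$. Let $W\ge0$ be the least integer with $2^W\ge\min(\sqrt m,1/\eta)$. Divide the domain into $(2^W\eta)^{-p}$ blocks of side $2^W\eta$, and divide each block into cells of side $\eta$.

In each block we select a cell center that is within $2\eta$ of the best center of the block, with probability at least $3/4$. There is nothing to do if $W=0$, so let $W\ge1$.

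For $p\ne2$ we use a tournament. For $i=1,\dots,W$, each subcube of side $2^i\eta$ selects one of the winners of its $2^p$ children by Lemma 4, with $g=\eta/r_i^2$ and $\lambda=r_i+2$. Here $r_i=i$ if $p\ge3$, and $r_i=W+1-i$ if $p=1$. Along the ancestors of a best cell, the losses sum to less than $2\eta$ and the failure probabilities to less than $1/4$. The cost per block is at most

$$C\sum_{i=1}^W2^{p(W-i)}4^ir_i^5\le\begin{cases}C\,4^W,&p=1,\\ C\,2^{pW},&p\ge3.\end{cases}$$

For $p=2$, let $w$ be the largest power of two not exceeding $W$. Run $\mathrm{Search}(u,w,\eta,3)$ on the cell centers of each subsquare $u$ of generation $W-w$. Since $W-w<w$, a subsquare of generation $w$ contains at most one of the winners. Label it by that winner if there is one, and otherwise by any cell center in it. Then run $\mathrm{Search}$ on the block with these labels and the same parameters. Only two of these searches need to succeed, so the loss is at most $2\eta$ with probability at least $3/4$. The cost per block is at most $CW4^W$.

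Since $2^W\le2\sqrt m$, the cost over all blocks is at most $C\rho_p(m)\eta^{-p}$ in every dimension. The PE now evaluates $f$ exactly at each selected center and returns the best one. This takes

$$m(2^W\eta)^{-p}\le m+m^{1-p/2}\eta^{-p}$$

more questions. If the selection succeeds in a block containing a maximizer, the error is at most $2\eta+\eta/2\le\delta$. As $\eta>\delta/6$, the proposition follows. ∎

### 3.2. The Lower Bound

Let $\mu_0,\mu_1$ be distributions on $m$-tuples of continuous functions that vanish on the boundary of $[0,1]^p$. For an integer $1\le n_0\le m$ and $d>0$, we call them an *$(n_0,d)$-hard pair* if the following conditions hold.

- **(H1)** With $\mu_0$-probability at least $0.99$, all $f_j\in F_1$ and $\max f\le d$. With $\mu_1$-probability at least $0.99$, all $f_j\in F_1$ and $\max f\ge2d$.
- **(H2)** For every deterministic test asking fewer than $n_0$ questions, the acceptance probabilities under $\mu_0$ and $\mu_1$ differ by at most $0.1$.

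By averaging, (H2) extends to randomized tests.

**LEMMA 6.** *We always have $\Delta_m^{\rm ran}(\varepsilon,k)\ge m/3$. If an $(n_0,d)$-hard pair exists, then also $\Delta_m^{\rm ran}(\varepsilon,k)\ge c\,n_0(d/\delta)^p$.*

*Proof.* Consider a successful protocol with $n$ questions. It distinguishes the zero input from the input whose only nonzero function is $f_j\equiv3m\delta$. On the zero input it must therefore question $\mathrm{ME}_j$ with probability at least $1/3$, for every $j$. This gives $n\ge m/3$, and also settles the second assertion when $d<3\delta$.

Otherwise, put $q=\lfloor d/(3\delta)\rfloor\ge d/(6\delta)$ and divide the domain into $q^p$ equal cubes. Let $\mu_i'$ be $\mu_i$ conditioned on the event in (H1). Place in each cube an independent sample of $\mu'_0$, with arguments and values both scaled by $1/q$. The resulting functions lie in $F_1$. Some cube $Q$ receives in expectation at most $n/q^p$ questions in its interior.

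Define a test as follows. It places its input in $Q$, samples the other cubes itself, and runs the protocol. It accepts if the protocol is about to ask an $n_0$th question inside $Q$, or if the output exceeds $3d/(2q)$. Under $\mu'_1$ it accepts with probability at least $2/3$. Under $\mu'_0$ it accepts with probability at most $1/3+n/(n_0q^p)$. By (H1) and (H2), these probabilities differ by at most $0.12$. Hence $n\ge n_0q^p/5$. ∎

The planar hard pair rests on two lemmas. The first bounds how far a sequence of observations can move the conditional mean of a Gaussian vector.

**LEMMA 7.** *Let $\xi$ be a finite-dimensional standard Gaussian vector. A bounded number of functions of $\xi$ are observed in turn, each specified by the earlier outcomes. At most $n_1$ of them are linear functionals, and the others take values in a finite set. Let $H$ be the sum of the conditional entropies of the latter outcomes, each given its past. Then the transcript $\Pi$ satisfies*

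$$\mathbb E\,\|\mathbb E[\xi\mid\Pi]\|_2^2\le4H+2n_1.$$

*Proof.* Let $P$ be the orthogonal projection onto the span of the observed linear functionals, and put $v=\mathbb E[\xi\mid\Pi]-P\xi$. The objects $P$, $P\xi$ and $v$ are functions of $\Pi$, and $v\in\ker P$.

Let $\mathbb P$ be the law of $(\xi,\Pi)$. Define a second law $\mathbb Q$ by answering the linear observations truthfully, but drawing each finite-valued outcome with external randomness from its $\mathbb P$-conditional law given the past. On histories that do not occur under $\mathbb P$, extend these conditional laws and $v\in\ker P$ in any measurable way. Then, $\mathbb P$-almost surely, $d\mathbb P/d\mathbb Q$ is the reciprocal of the product of the conditional probabilities of the finite-valued outcomes. Thus $\mathrm{KL}(\mathbb P\|\mathbb Q)=H$.

Under $\mathbb Q$, only linear functionals of $\xi$ are observed. Orthonormalizing them in turn shows that $\|P\xi\|_2^2$ is dominated by a sum of $n_1$ squared independent standard normals. It also shows that, given $\Pi$, the vector $\xi-P\xi$ is standard Gaussian in $\ker P$. Consequently,

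$$U:=\tfrac14\|P\xi\|_2^2+\langle v,\xi\rangle-\tfrac12\|v\|_2^2$$

satisfies $\mathbb E_{\mathbb Q}e^U\le2^{n_1/2}$. On the other hand,

$$\mathbb E_{\mathbb P}U=\tfrac14\mathbb E\|P\xi\|_2^2+\tfrac12\mathbb E\|v\|_2^2\ge\tfrac14\mathbb E\|\mathbb E[\xi\mid\Pi]\|_2^2 .$$

The entropy inequality gives the result. ∎

We shall keep a random gradient bounded by stopping it, and the stopping time will be one of the finite-valued observations. A constant barrier over $L$ steps can give this time entropy of order $\log L$, which would weaken the final bound. We avoid this by lowering the barrier at coarse dyadic times.

Let $L=2^r$. For $t\in\{0,1/L,\dots,1\}$, let $\operatorname{rank}(t)$ be the least integer $R\ge0$ such that $2^Rt$ is an integer. Put

$$K_R:=10-2^{-R/6},$$

so that $9=K_0<K_1<\dots<10$.

**LEMMA 8.** *Let $G_t$, for $t=t_0,t_0+1/L,\dots,1$, be a walk in $\mathbb R^2$ with a deterministic starting point, where $t_0$ is a multiple of $1/L$. Suppose that its steps are $L^{-1/2}\xi_tb_t$, where the $\xi_t$ are independent standard normals and the $b_t$ are deterministic with $\|b_t\|_1\le1$. Let $\tau$ be the first $t<1$ with $\|G_t\|_1>K_{\operatorname{rank}(t)}$, or $\tau=1$ if there is none. Then the entropy of $\tau$ is bounded by an absolute constant.*

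*Proof.* Let $\Gamma$ be the least positive integer such that $\|G_t-G_{t'}\|_1\le\Gamma|t-t'|^{1/3}$ for all $t,t'$. Each coordinate of $G_t-G_{t_0}$ is distributed as a Brownian motion run with a deterministic $1$-Lipschitz clock. The $1/3$-Hölder seminorm of Brownian motion on $[0,1]$ is integrable, so $\mathbb E\Gamma\le C$. A positive integer variable with bounded mean has bounded entropy. It therefore suffices to show that, given $\Gamma$, the time $\tau$ has at most $C\Gamma^6$ possible values.

Let $R_1$ be the least positive integer such that

$$2\Gamma\,2^{-R/3}\le K_R-K_{R-1}=(2^{1/6}-1)2^{-R/6}\qquad\text{for all }R\ge R_1 .$$

There are at most $2^{R_1}+1\le C\Gamma^6$ times of rank at most $R_1$.

Suppose that $\tau$ has rank $R>R_1$, and put $t'=\tau-2^{-R}$. At every time $t$ between $\max(t',t_0)$ and $\tau$,

$$\|G_t\|_1>K_R-\Gamma2^{-R/3}\ge K_{R-1}.$$

Since $t'$ has rank at most $R-1$, the minimality of $\tau$ forces $t'<t_0$. Hence $\|G_{t_0}\|_1>K_{R-1}$.

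Let $R_0$ be the largest integer not exceeding $r$ with $\|G_{t_0}\|_1>K_{R_0}$. It is deterministic, and $R_0\ge R-1\ge R_1$. At the first multiple $t''\ge t_0$ of $2^{1-R_0}$,

$$\|G_{t''}\|_1>K_{R_0}-\Gamma2^{(1-R_0)/3}\ge K_{R_0-1},$$

so $\tau\le t''$. Thus $\tau$ is a multiple of $2^{-R_0-1}$ in $[t_0,t_0+2^{1-R_0})$, which allows at most four more values. ∎

**LEMMA 9.** *For $p=2$ and all sufficiently large $m$, there is an $(n_0,d)$-hard pair with $n_0\ge cm$ and $d\ge c\sqrt{(\log m)/m}$.*

*Proof.* The proof has three steps:

1. We construct the pair from Gaussian coefficients on nested triangles.
2. We verify (H1).
3. We verify (H2), using Lemmas 7 and 8.

*Step 1.* Let $L$ be the largest power of two with $81^L\le\sqrt m$, so that $L\asymp\log m$. Let $T_0$ be the triangle with vertices $(0,0),(1,0),(0,1)$. Trisecting its sides divides it into nine congruent children. Six of them meet at the centroid, and three lie in the corners. Repeating the division gives $9^\ell$ triangles of level $\ell$. Let $\mathcal T$ consist of the triangles of levels $0,\dots,L-1$.

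For $T$ of level $\ell$, let $\psi_T$ be the continuous function that is affine on each child, equals $1$ at the centroid, and vanishes at the other vertices of the children and outside $T$. Put $\phi_T=3^{-\ell}\psi_T/6$. Then $\|\nabla\phi_T\|_1\le1$, so $\phi_T\in F_1$.

Given $\xi\in\mathbb R^{\mathcal T}$ and a triangle $T$ of level at most $L$, let $G_T$ be the gradient on $T$ of

$$L^{-1/2}\sum_{T'\supsetneq T}\xi_{T'}\phi_{T'}.$$

It is constant on $T$ and linear in $\xi$. Call $T\in\mathcal T$ of level $\ell$ *marked* if $\|G_T\|_1>K_{\operatorname{rank}(\ell/L)}$. Let $\chi_T=1$ if neither $T$ nor any of its ancestors is marked, and let $\chi_T=0$ otherwise. Note that $\chi_T$ depends only on the coefficients of the strict ancestors of $T$. Define

$$\Phi_\xi:=L^{-1/2}\sum_{T\in\mathcal T}\chi_T\,\xi_T\,\phi_T .$$

On a triangle of level $L$, the gradient of $\Phi_\xi$ equals $G_T+L^{-1/2}\xi_T\nabla\phi_T$, where $T$ is the last ancestor with $\chi_T=1$. Therefore

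$$\operatorname{Lip}(\Phi_\xi)\le10+L^{-1/2}\max_T|\xi_T|.\tag{3.4}$$

Let $\omega_T$ equal $1$ on the six central children of $T$, $-2$ on the three corner children, and $0$ outside $T$. Each $\omega_T$ has mean zero and is constant on the children of $T$, so these functions are orthogonal. Moreover, $\omega_T\psi_T=\psi_T$. Put $B=240000$ and $\beta=B/\sqrt m$. For $y$ uniform in $T_0$ and $T$ of level $\ell$, set

$$\theta_T(y):=\beta\,3^\ell\,\omega_T(y).$$

Since $\mathbb E_y\,\omega_T(y)^2=2\cdot9^{-\ell}$, we have, for every $a\in\mathbb R^{\mathcal T}$ and almost every $y$,

$$\mathbb E_y\langle\theta(y),a\rangle^2=2\beta^2\|a\|_2^2,\qquad \|\theta(y)\|_2^2\le\beta^29^L\le B^2m^{-3/4}\le1 .\tag{3.5}$$

Under $\mu_0$, let $\xi_1,\dots,\xi_m$ be independent standard Gaussian vectors in $\mathbb R^{\mathcal T}$. Under $\mu_1$, first draw $y$ and then shift each of these vectors by $\theta(y)$. In both cases put $f_j=\Phi_{\xi_j}/C_2$, where $C_2$ is an absolute constant.

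*Step 2.* There are at most $m^2$ coefficients in all. With probability tending to one, each has absolute value at most $1+3\sqrt{\log m}$. By (3.4) and $L\asymp\log m$, we can choose $C_2$ so that all the $f_j$ then lie in $F_1$.

Put $\Psi=C_2f$ and fix the shift $\theta$, which is either $0$ or $\theta(y)$. The variable $\chi_T\xi_T$ has mean $\theta_T\Pr\{\chi_T=1\}$ and variance at most $2$. The functions $\phi_T$ of one level have nonoverlapping supports. Bounding the largest coefficient error at each level by the Euclidean norm of all these errors, we obtain

$$\mathbb E\|\Psi-\mathbb E\Psi\|_\infty\le L^{-1/2}\sum_{\ell<L}\frac{3^{-\ell}}6\sqrt{\frac{2\cdot9^\ell}{m}}\le\sqrt{\frac Lm}.$$

Thus $\|\Psi-\mathbb E\Psi\|_\infty\le d':=200\sqrt{L/m}$ with probability at least $0.995$. For $\theta=0$ we have $\mathbb E\Psi=0$.

Now let $\theta=\theta(y)$. Along a chain of nested triangles, the means of the gradients $G_T$ have $\ell_1$-norm at most $\|\theta\|_2\le1$. The centered gradients form a martingale with expected $\ell_1$-norm at most $2$. All barriers are at least $9$, so Doob's maximal inequality gives $\Pr\{\chi_T=1\}\ge3/4$. It follows that

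$$(\mathbb E\Psi)(y)\ge\frac{\beta}{8\sqrt L}\sum_{T\in\mathcal T}\psi_T(y).$$

Let $T$ be the triangle of level $\ell$ containing $y$. With probability $6/81$, the triangle of level $\ell+2$ containing $y$ has the centroid of $T$ as a vertex, and then $\psi_T(y)\ge2/3$. These events are independent for $\ell=0,2,\dots,L-2$. By the law of large numbers, $\sum_T\psi_T(y)\ge L/50$ with probability tending to one. In that case $(\mathbb E\Psi)(y)\ge\beta\sqrt L/400=3d'$. Hence (H1) holds for large $m$, with $d=d'/C_2$.

*Step 3.* Consider a deterministic test with $n$ questions, which we may assume to lie in $T_0$. For each $x\in T_0$, fix a chain $T_0\supset T_1\supset\dots\supset T_L$ of triangles containing $x$. We say that the question $(j,x)$ *touches* the coefficients $\xi_{j,T_\ell}$ with $\ell<L$. Let $\ell_0$ be the first level whose coefficient was not touched by an earlier question, or $\ell_0=L$ if there is none. We answer the question with three observations of $\xi_j$, in this order:

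- (a) the gradient $G_{T_{\ell_0}}$;
- (b) the first marked level $\sigma$ on the chain, with $\sigma=L$ if there is none;
- (c) the value $\Phi_{\xi_j}(x)=L^{-1/2}\sum_{\ell<\sigma}\xi_{j,T_\ell}\phi_{T_\ell}(x)$.

The resulting transcript $\Pi$ determines the decision of the test. Observation (a) consists of two linear functionals, and once (b) is known, (c) is a third.

We bound the conditional entropy of (b) under $\mu_0$. If $\ell_0>0$, an earlier question touched $\xi_{j,T_{\ell_0-1}}$. Its answer shows whether $\sigma<\ell_0$, and if so it determines $\sigma$. In the remaining case, all the observations so far, including (a), involve only coefficients touched by earlier questions. Given these observations, the coefficients $\xi_{j,T_\ell}$ with $\ell\ge\ell_0$ are still independent standard normals. So $\sigma/L$ is conditionally the stopping time of Lemma 8, and its entropy is at most $C$.

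From now on, expectations over $\xi$ are taken under $\mu_0$. Put $a_j=\mathbb E[\xi_j\mid\Pi]$. Lemma 7, applied to $(\xi_1,\dots,\xi_m)$, yields

$$\sum_{j=1}^m\mathbb E\|a_j\|_2^2\le Cn.\tag{3.6}$$

Fix $\theta=\theta(y)$, and let $\mathbb P_0,\mathbb P_\theta$ be the laws of $\Pi$ without and with the shift. Put

$$Z_j=\exp\big(\langle\theta,\xi_j\rangle-\tfrac12\|\theta\|_2^2\big),\qquad\Lambda_j=\mathbb E[Z_j\mid\Pi].$$

Each observation is a function of a single $\xi_j$, specified by the past. By induction, the $\xi_j$ remain independent given $\Pi$. Hence $d\mathbb P_\theta/d\mathbb P_0=\prod_j\Lambda_j$, and since $\mathbb E\Lambda_j=1$,

$$\mathrm{KL}(\mathbb P_0\|\mathbb P_\theta)=\sum_j\mathbb E(\Lambda_j-1-\log\Lambda_j).$$

Considering $t\ge1/2$ and $t<1/2$ separately shows that

$$t-1-\log t\le(t-1)^2+4\big(\log_+(1/t)\big)^4 .$$

The last term is convex in $t$. By Jensen's inequality, its expectation at $t=\Lambda_j$ is at most $4\,\mathbb E(\log Z_j)^4\le C\|\theta\|_2^4$. For the first term, we have

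$$\mathbb E\big(Z_j-1-\langle\theta,\xi_j\rangle\big)^2=e^{\|\theta\|_2^2}-1-\|\theta\|_2^2\le\|\theta\|_2^4,$$

and therefore $\mathbb E(\Lambda_j-1)^2\le2\,\mathbb E\langle\theta,a_j\rangle^2+2\|\theta\|_2^4$. The vectors $a_j$ do not depend on $y$. Averaging over $y$ and using (3.5) and (3.6), we obtain

$$\mathbb E_y\,\mathrm{KL}(\mathbb P_0\|\mathbb P_{\theta(y)})\le CB^2\,\frac nm+CB^4m^{-1/2}.$$

This is at most $0.02$ when $n\le cm$ and $m$ is large. Convexity of relative entropy and Pinsker's inequality give (H2) with $n_0=\lceil cm\rceil$. ∎

*Proof (Proposition 3).* Lemma 6 supplies the term $m$. Let $\phi(x)$ be the distance from $x$ to the boundary of the cube. The zero tuple and the tuple $(\phi,\dots,\phi)$ form a $(1,1/4)$-hard pair, which gives the bound $c\,\delta^{-p}$. This settles $p\ge3$, and also $p\le2$ when $m$ is bounded.

For $p=2$ and large $m$, Lemmas 6 and 9 give the bound $c\,\delta^{-2}\log m$.

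For $p=1$ and $m\ge3600$, let $f_j=\sigma_j\phi$ with independent signs $\sigma_j$. Give the signs mean $0$ under $\mu_0$ and mean $30/\sqrt m$ under $\mu_1$. Chebyshev's inequality gives (H1) with $d=5/\sqrt m$. A question reveals at most one new sign, which adds at most $-\frac12\log(1-900/m)\le900/m$ to the relative entropy. By Pinsker's inequality, (H2) holds with $n_0=\lceil m/45000\rceil$. Lemma 6 now gives the bound $c\sqrt m/\delta$. ∎

Propositions 2 and 3 together prove Theorem 1.

### 3.3. Deterministic and Nonadaptive Protocols

The derivation of (1.1) works with nonadaptive protocols that send the same points to all MEs and report the largest observed sum. To make the comparison independent of these conventions, we include a short volume argument for unrestricted deterministic protocols.

**PROPOSITION 10.** (a) *For all $m,k,\varepsilon$,*

$$e^{-1}m\left(\frac{mk}{4\varepsilon}\right)^p\le\Delta_m(\varepsilon,k)\le m\left\lceil\frac{mk}{4\varepsilon}\right\rceil^p,$$

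*and the upper bound is attained nonadaptively.*

(b) *If $\delta\le1/100$, every nonadaptive randomized protocol with success probability $2/3$ needs at least $c\,\delta^{-p}\min\{m,\log(1/\delta)\}$ questions.*

*Proof.* (a) Put $q=\lceil1/(4\delta)\rceil$. Evaluate $f$ at the centers of $q^p$ equal cubes, and report the largest value plus $1/(4q)$. The error is at most $\delta$.

For the lower bound, let $X_j$ be the set of points sent to $\mathrm{ME}_j$ on the zero input, and let $n_j$ be its size. Each $X_j$ is nonempty, since otherwise $f_j$ could be any constant. The input $f_j=\operatorname{dist}(\cdot,X_j)$ produces the same answers as the zero input. The set $\{f_j\le t\}$ has volume at most $n_j(2t)^p$. With $n=\sum_jn_j$, integration and convexity give

$$2\delta\ge\max f\ge\int f\ge\frac{p}{2(p+1)}\cdot\frac1m\sum_jn_j^{-1/p}\ge\frac{p}{2(p+1)}\left(\frac mn\right)^{1/p}.$$

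It remains to use $(p/(p+1))^p\ge e^{-1}$.

(b) Put $q=\lfloor1/(9\delta)\rfloor\ge11$ and divide the domain into $M=q^p$ equal cubes. The *bump* of a cube is the distance to its boundary, extended by zero. Under the first distribution, independently in each cube, a uniformly chosen set of $\lfloor m/2\rfloor$ functions carries the bump. The second distribution is the same, except that in one uniformly chosen cube all functions carry it. The maxima differ by at least $1/(4q)>2\delta$. Hence some fixed list of $n$ questions gives answer distributions at total variation distance at least $1/3$.

Assign each question to one cube containing its point, and let it reveal whether the function carries that bump. Put $t=\lfloor10n/M\rfloor$. If $t>m/4$, we are done. Otherwise, call a cube *light* if it receives at most $t$ questions. At least $0.9M$ cubes are light. Under the first distribution, all the functions questioned in a given light cube carry its bump with probability at least $4^{-t}$.

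Conditioned on the special cube being light, the likelihood ratio is therefore an average of at least $0.9M$ independent variables, each with mean $1$ and variance at most $4^t$. Thus

$$\frac13\le0.1+\frac12\sqrt{\frac{4^t}{0.9M}} .$$

This gives $4^t\ge M/6$, and so $n\ge Mt/10\ge c\,\delta^{-p}\log(1/\delta)$. ∎

We can now restate the main result in the form of (1.1).

**COROLLARY 11.** *For $\varepsilon\le mk$,*

$$\Delta_m^{\rm ran}(\varepsilon,k)\asymp m+\rho_p(m)\,\Delta_1(\varepsilon,mk).$$

*If $mk/\varepsilon\ge100e^m$, then the deterministic complexity and the nonadaptive randomized complexity both have order $m\,\Delta_1(\varepsilon,mk)$, while the adaptive randomized complexity has order $\rho_p(m)\,\Delta_1(\varepsilon,mk)$.*

*Proof.* Proposition 10(a), applied to one function with constant $mk$, gives $\Delta_1(\varepsilon,mk)\asymp\delta^{-p}$ for $\delta\le1$. The assertions follow from Theorem 1 and Proposition 10. ∎

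## 4. CONCLUSION

We have determined the randomized communication complexity of Lipschitzian optimization for the coordinated model, up to constants depending on the dimension. Beyond an additive cost of order $m$, distributing the objective among $m$ memory elements costs a factor $\sqrt m$ on the line, a factor $\log m$ in the plane, and a constant factor in higher dimensions. For sufficiently small $\varepsilon$, this gain requires randomization and adaption together.

We have not optimized the dependence of the constants on $p$, and the success probability has been fixed throughout. It would be of interest to find the sharp dependence on both, and the complexity when the messages are counted in bits.
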